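\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ab}{\bar{\mathcal{A}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Power Utility Maximization in a Default Model\\ without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

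\begin{document}
\maketitle

\begin{abstract}
We consider a stock driven by a Brownian motion and a default indicator, and an
investor with utility $x^\gamma$, $0<\gamma<1$. For bounded coefficients, a
finite value and a filtration with the martingale representation property, Lim
and Quenez characterized the value function as the minimal solution of a
backward stochastic differential equation, and the optimal strategy as the
maximizer of its generator. Their proof starts from the existence theorem of
Kramkov and Schachermayer. Under the same assumptions, we give a short proof
that uses only basic stochastic calculus. We construct the maximizer of the
generator and prove its optimality by investing a small fraction of the capital
in it. The approximation of the value function by bounded strategies comes with
no further work. We also correct one point of the original statement: if the
volatility is not bounded away from zero, the optimal strategy may violate one
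of the integrability conditions imposed there. Removing that condition changes
neither the value function nor the equation.
\end{abstract}

\section{Introduction}

Since Merton \cite{mer71}, dynamic programming has been a standard way of
maximizing the expected utility of terminal wealth. For a power utility, the
value is the utility of the current wealth multiplied by a process $J$, which
is expected to solve a backward stochastic differential equation (BSDE).
Dynamic programming readily shows that $J$ is a supersolution. The difficulty
is to show that it is a solution, and that maximizing the generator at each
date yields a globally optimal strategy. This paper gives an elementary
treatment of these two points in the default model of Lim and Quenez
\cite{limque10}.

Two methods are commonly used. Hu \emph{et al.} \cite{huimkmul05}, in a
Brownian filtration, first solve a quadratic BSDE and then verify optimality by
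BMO estimates. The other method first obtains an optimizer and then derives the
equation. Mania and Tevzadze \cite{mantev03} obtain such equations for optimal
martingale measures when prices are continuous. Nutz \cite{nut12} shows, for
general semimartingales, that $J$ is the minimal solution of the Bellman
equation provided that an optimal strategy exists. In the default model, Lim
and Quenez \cite[Theorem 4.1]{limque10} take the optimal strategy from Kramkov
and Schachermayer \cite{krasch99}, and use it both to regularize $J$ and to
identify its drift. This brings in the superhedging duality and compactness
arguments of Koml\'os type. Existence proofs that avoid the dual optimization
problem, as in Kramkov and Schachermayer \cite{krasch03} or R\'asonyi
\cite{ras18}, still rely on martingale measures and compactness. For the
exponential utility, Lim and Quenez \cite{limque08} work without an optimizer
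and characterize the value function as a maximal subsolution.

We prove Theorem 4.1 of \cite{limque10}, including the existence of the optimal
strategy, from It\^o's formula and the basic theory of supermartingales. No
martingale measure, compactness argument, or existence or comparison theorem
for BSDEs is used. The main step is the following. Let $\hat\pi$ maximize the
generator, and suppose that its expected utility falls short of the value $v$
by $\delta$. Invest a fraction $\varepsilon$ of the capital according to
$\hat\pi$ and the rest almost optimally. This costs at most $\varepsilon v$,
and we show that it lowers by $\varepsilon^\gamma\delta$ the upper bound given
by dynamic programming. Hence $\varepsilon^\gamma\delta\le\varepsilon v$ for
all small $\varepsilon$, and $\delta=0$. The BSDE and the uniqueness of the
optimizer follow at once. Since we start from bounded strategies, we also
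obtain the approximation result \cite[Theorem 4.2]{limque10}, which has a
separate proof there.

Several ingredients are borrowed. The dynamic programming argument is classical
(El Karoui \cite{elk81}, El Karoui and Quenez \cite{elkque95}), and the product
formula and its use for minimality are as in \cite{limque10}. That a local
maximizer is integrable when the accumulated local maximum is finite is a
principle studied in general by \v{C}ern\'y and Ruf \cite{cerruf26}; here it
takes one line. Splitting the capital is a known way to obtain uniform
integrability of maximizing sequences, see \cite{krasch03}. Our contribution is
to apply this device to the maximizer of the generator, where it replaces the
existence theorem altogether.

One point of the statement in \cite{limque10} needs a correction. Admissible
strategies are required there to satisfy
$\int_0^T\lambda_t|\pi_t\beta_t|dt<\infty$, where $\lambda$ is the default
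intensity and $\beta$ the relative jump of the stock. The wealth is well
defined without this condition. The optimal strategy satisfies it when, for
instance, the volatility is bounded away from zero, but we show by an example
that it can fail under the assumptions of \cite{limque10}. In general,
existence must therefore be stated without this condition. All the other
assertions of the theorem are proved as they stand.

Section \ref{sec:model} presents the market. Section \ref{sec:power} treats
bounded strategies and then states the results for the general problem. The
main theorem is proved in Appendix \ref{app:main}, and the example is worked
out in Appendix \ref{app:example}.

\section{The model}\label{sec:model}

Fix a horizon $T<\infty$ and a probability space $(\Omega,\Fc,\P)$ whose
filtration $\F=(\Fc_t)_{0\le t\le T}$ satisfies the usual conditions. Let $W$
be an $\F$-Brownian motion, let the default time $\tau>0$ be a stopping time,
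and put $N_t=\one_{\tau\le t}$. We suppose that $M=N-\int_0^\cdot\lambda_tdt$
is a martingale for some bounded predictable $\lambda\ge0$. Thus, for every
predictable set $D$,
\begin{equation}\label{eq:comp}
\E\big[\one_D(\tau)\one_{\tau\le T}\big]
=\E\Big[\int_0^T\one_D(t)\lambda_t\,dt\Big].
\end{equation}
The abbreviation ``a.e.'' refers to $dt\otimes d\P$. By \eqref{eq:comp}, a
predictable property holds at time $\tau$, a.s.\ on $\{\tau\le T\}$, if and
only if it holds a.e.\ on $\{\lambda>0\}$.

\medskip
\noindent Three spaces of processes will be needed:
\begin{itemize}
\item $L^{1,+}$: nonnegative adapted c\`adl\`ag $Y$ with $\E[Y_t]<\infty$ for
all $t$;
\item $L^2_{loc}(W)$: predictable $Z$ with $\int_0^TZ_t^2dt<\infty$ a.s.;
\item $L^1_{loc}(M)$: predictable $U$ with $\int_0^T\lambda_t|U_t|dt<\infty$
a.s.
\end{itemize}
For such $Z$ and $U$, the process $\int Z\,dW+\int U\,dM$ is a local
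martingale. Localizing sequences $(\rho_n)$ are nondecreasing and satisfy
$\rho_n=T$ for all large $n$, a.s.

The market contains a bond with constant price $1$ and a stock with dynamics
\[
dS_t=S_{t^-}(\mu_tdt+\sigma_tdW_t+\beta_tdN_t).
\]

\begin{Assumption}\label{ass:coef}
The processes $\mu$, $\sigma$, $\beta$ are bounded and predictable, $\sigma>0$,
the ratio $\mu/\sigma$ is bounded, and $\beta>-1$ on $[0,\tau]$.
\end{Assumption}

\begin{Assumption}\label{ass:rep}
Every local martingale is of the form $m_0+\int Z\,dW+\int U\,dM$ with
$Z\in L^2_{loc}(W)$ and $U\in L^1_{loc}(M)$.
\end{Assumption}

This is the setting of \cite{limque10}. There $\mu$ and $\sigma$ are only
adapted, but they matter only up to $dt\otimes d\P$-null sets, so we may take
predictable versions. Assumption \ref{ass:rep}, stated there without proof as
Lemma 4.1, is a condition on the filtration. It is classical for the filtration
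generated by $W$ and $N$ (see Kusuoka \cite{kus99}). We use it only once, to
write the martingale part of the value function in terms of $W$ and $M$.

Let $\pi$, the proportion of wealth held in the stock, be predictable with
$\int_0^T\pi_t^2\sigma_t^2dt<\infty$ a.s. A unit of capital invested at time
$t$ is worth, at time $u\ge t$,
\begin{equation}\label{eq:wealth}
X^{t,\pi}_u=\exp\Big(\int_t^u\big(\pi_s\mu_s-\tfrac12\pi_s^2\sigma_s^2\big)ds
+\int_t^u\pi_s\sigma_sdW_s\Big)
\big(1+\pi_\tau\beta_\tau\one_{t<\tau\le u}\big).
\end{equation}
The process $X^\pi=X^{0,\pi}$ is the unique solution of
$dX_t=X_{t^-}\pi_t(\mu_tdt+\sigma_tdW_t+\beta_tdN_t)$ with $X_0=1$.

\section{Power utility}\label{sec:power}

The utility function is $x\mapsto x^\gamma$ with $\gamma\in(0,1)$. By
homogeneity, we take the initial capital equal to $1$.

\begin{Definition}
Let $\Ab$ be the set of predictable $\pi$ such that
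$\int_0^T\pi_t^2\sigma_t^2dt<\infty$ a.s.\ and $\pi_\tau\beta_\tau\ge-1$ a.s.\
on $\{\tau\le T\}$. Let $\Ac$ be the set of $\pi\in\Ab$ with
$\int_0^T\lambda_t|\pi_t\beta_t|dt<\infty$ a.s., and $\Bc$ the set of bounded
$\pi\in\Ab$.
\end{Definition}

Thus $\Bc\subset\Ac\subset\Ab$, and $\Ac$ is the admissible set of
\cite{limque10}. The value and its dynamic version are
\[
v=\sup_{\pi\in\Ac}\E\big[(X^\pi_T)^\gamma\big],\qquad
J(t)=\esssup_{\pi\in\Ac}J^\pi_t,\qquad\text{where }
J^\pi_t=\E\big[(X_T^{t,\pi})^\gamma\,\big|\,\Fc_t\big].
\]
The last assumption is also that of \cite{limque10}.

\begin{Assumption}\label{ass:finite}
The value $v$ is finite.
\end{Assumption}

We now describe the equation. Let $I_t$ be the open interval
$\{p\in\R:1+p\beta_t>0\}$ if $\lambda_t>0$, and $I_t=\R$ otherwise. Given
$(Y,Z,U)\in L^{1,+}\times L^2_{loc}(W)\times L^1_{loc}(M)$, define for $p$ in
the closure $\bar I_t$
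\[
f_t(p)=\gamma p(\mu_tY_{t^-}+\sigma_tZ_t)
-\frac{\gamma(1-\gamma)}2p^2\sigma_t^2Y_{t^-}
+\lambda_t\big((1+p\beta_t)^\gamma-1\big)(Y_{t^-}+U_t),
\]
the last term being $0$ when $\lambda_t=0$. Since $Y_{t^-}=Y_t$ a.e., the BSDE
of \cite{limque10} reads
\begin{equation}\label{eq:bsde}
-dY_t=f^*_t\,dt-Z_tdW_t-U_tdM_t,\qquad Y_T=1,\qquad\text{where }
f^*_t=\esssup_{\pi\in\Ac}f_t(\pi_t).
\end{equation}
The essential supremum, taken with respect to $dt\otimes d\P$, is a pointwise
supremum. Indeed, by \eqref{eq:comp}, every $\pi\in\Ab$ takes its values in
$\bar I$ a.e., and for rational $q$ the strategy $\pi^q_t=q\one_{q\in I_t}$
belongs to $\Bc$. As $f_t$ is continuous, we may take
\begin{equation}\label{eq:fstar}
f^*_t=\sup_{p\in\bar I_t}f_t(p)=\sup_{q\in\Q}f_t(\pi^q_t)\ \ge\ f_t(0)=0 .
\end{equation}
In particular, $\Bc$, $\Ac$ and $\Ab$ lead to the same equation.

More generally, we shall consider triples $(Y,Z,U)$ in the same space such that
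\begin{equation}\label{eq:dec}
dY_t=Z_tdW_t+U_tdM_t-dA_t,
\end{equation}
where $A$ is predictable, c\`adl\`ag and nondecreasing, with $A_0=0$. The
predictable set $\{\Delta A\neq0\}$ is $dt\otimes d\P$-null, so
$\Delta A_\tau=0$ by \eqref{eq:comp}, and $Y_\tau=Y_{\tau^-}+U_\tau$ on
$\{\tau\le T\}$. By \eqref{eq:comp} again, for any constant $c$,
\begin{equation}\label{eq:jump}
Y\ge c\quad\Longrightarrow\quad Y_-+U\ge c\ \text{ a.e.\ on }\{\lambda>0\}.
\end{equation}
We call the triple a \emph{supersolution} if $Y_T=1$ and $dA_t\ge f^*_tdt$.
Every solution of \eqref{eq:bsde} is a supersolution. The next lemma does not
use Assumption \ref{ass:finite}.

\begin{Lemma}\label{lem:product}
Let $(Y,Z,U)$ satisfy \eqref{eq:dec}, and set
\[
R^\pi_t=(X^\pi_t)^\gamma Y_t
+\int_0^t(X^\pi_{s^-})^\gamma\big(dA_s-f_s(\pi_s)ds\big).
\]
\begin{enumerate}
\item[(i)] For $\pi\in\Bc$, the process $R^\pi$ is a local martingale.
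\item[(ii)] If the triple is a supersolution, then for every $\pi\in\Ab$ the
process $R^\pi$ is a nonnegative local martingale, hence a supermartingale, and
$J^\pi_t\le Y_t$ a.s.\ for each $t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\pi\in\Ab$. Put $G=((1+\pi\beta)^\gamma-1)(Y_-+U)$ on
$\{1+\pi\beta\ge0\}$ and $G=0$ elsewhere. The process $f(\pi)-\lambda G$ has
integrable paths, because the paths of $\pi\sigma$ and $Z$ are square
integrable and those of $\mu/\sigma$ and $Y$ are bounded. By \eqref{eq:wealth}
and the product rule,
\[
d\big((X^\pi)^\gamma Y\big)=(X^\pi_-)^\gamma\Big[(f(\pi)-\lambda G)\,dt-dA
+(Z+\gamma\pi\sigma Y_-)\,dW+U\,dM+G\,dN\Big].
\]
So $R^\pi$ is well defined and is a local martingale as soon as
$G\in L^1_{loc}(M)$. This is clear for bounded $\pi$, which proves (i). For a
supersolution, it follows from the bounds
\[
-\lambda(Y_-+U)\le\lambda G\le f^*-(f(\pi)-\lambda G)\quad\text{a.e.},
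\]
given by \eqref{eq:jump} and \eqref{eq:fstar}, since
$\int_0^Tf^*_tdt\le A_T$. Moreover $dA\ge f(\pi)dt$, so $R^\pi\ge0$. Finally,
for the strategy $\pi\one_{(t,T]}$ we have $R_t=Y_t+A_t$ and
$R_T\ge(X_T^{t,\pi})^\gamma+A_t$. The supermartingale inequality then gives
$J^\pi_t\le Y_t$.
\end{proof}

\subsection{Optimization over bounded strategies}

From now on, Assumptions \ref{ass:coef}, \ref{ass:rep} and \ref{ass:finite} are
in force. We use two classical facts \cite{delmey80}. A supermartingale with
right-continuous expectation has a c\`adl\`ag modification. A c\`adl\`ag
supermartingale can be written in exactly one way as a local martingale minus a
predictable process of finite variation null at $0$, and the latter process is
nondecreasing (Doob--Meyer).

\begin{Proposition}\label{prop:bounded}
The process $Y(t)=\esssup_{\pi\in\Bc}J^\pi_t$ has a c\`adl\`ag modification
$Y\ge1$, with $\E[Y_0]=\sup_{\pi\in\Bc}\E[(X_T^\pi)^\gamma]$, and there are $Z$
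and $U$ such that $(Y,Z,U)$ is a supersolution.
\end{Proposition}

\begin{proof}
If $\pi,\pi'\in\Bc$ and $E\in\Fc_t$, then
$\one_{(t,T]}(\pi\one_E+\pi'\one_{E^c})\in\Bc$. So the family
$(J^\pi_t)_{\pi\in\Bc}$ is directed upwards, and $J_t^{\pi_n}\uparrow Y(t)$ for
some sequence $(\pi_n)$ in $\Bc$. Consequently,
\begin{equation}\label{eq:mean}
\E[Y(t)]=\sup_{\pi\in\Bc}\E\big[(X^{t,\pi}_T)^\gamma\big]\le v .
\end{equation}
Following $\pi\in\Bc$ up to time $t$ and $\pi_n$ afterwards, we get
$\E[(X_t^{s,\pi})^\gamma J^{\pi_n}_t|\Fc_s]\le Y(s)$ for $s\le t$. By monotone
convergence, $(X^\pi)^\gamma Y(\cdot)$ is a supermartingale. The choice $\pi=0$
shows that $Y(\cdot)$ is a supermartingale and that $Y(t)\ge1=Y(T)$. Since
$t\mapsto X^{t,\pi}_T$ is right-continuous, \eqref{eq:mean} and Fatou's lemma
show that the nonincreasing function $t\mapsto\E[Y(t)]$ is right-continuous.
This gives the modification $Y$. By the Doob--Meyer theorem and Assumption
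\ref{ass:rep}, it has the form \eqref{eq:dec}.

For $q\in\Q$, Lemma \ref{lem:product}(i) identifies the nondecreasing process
in the Doob--Meyer decomposition of $(X^{\pi^q})^\gamma Y$ as
$\int(X^{\pi^q}_-)^\gamma(dA-f(\pi^q)dt)$. Since $\pi^q$ takes its values in
$I$, \eqref{eq:comp} and \eqref{eq:wealth} give $X^{\pi^q}_->0$. Thus, a.s.,
$dA\ge f(\pi^q)dt$ for all $q\in\Q$. The density of the absolutely continuous
part of $A$ then dominates every $f(\pi^q)$, and hence dominates $f^*$ by
\eqref{eq:fstar}. Therefore $dA\ge f^*dt$.
\end{proof}

\subsection{General case}

Unbounded strategies do not increase the value.

\begin{Proposition}\label{prop:same}
For each $t$, we have $Y_t=J(t)=\esssup_{\pi\in\Ab}J^\pi_t$ a.s. Moreover,
$v=\E[Y_0]=\sup_{\pi\in\Ab}\E[(X^\pi_T)^\gamma]$.
\end{Proposition}

\begin{proof}
We have $\Bc\subset\Ac\subset\Ab$, and $J^\pi_t\le Y_t$ for all $\pi\in\Ab$ by
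Proposition \ref{prop:bounded} and Lemma \ref{lem:product}(ii).
\end{proof}

We henceforth write $J$ for the c\`adl\`ag process $Y$. A strategy $\pi\in\Ab$
is \emph{optimal} if $\E[(X_T^\pi)^\gamma]=v$; note that $v=J_0$ when $\Fc_0$
is trivial. We can now state the main theorem.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{ass:coef}, \ref{ass:rep} and \ref{ass:finite}, the
following hold.
\begin{enumerate}
\item[(i)] There are $Z$ and $U$ such that $(J,Z,U)$ is the minimal solution of
\eqref{eq:bsde} in $L^{1,+}\times L^2_{loc}(W)\times L^1_{loc}(M)$: it is a
solution, and any solution $(\bar J,\bar Z,\bar U)$ in this space satisfies
$J_t\le\bar J_t$ for all $t$, a.s.
\item[(ii)] There is an optimal strategy $\hat\pi\in\Ab$, unique up to a
$dt\otimes d\P$-null set. A strategy $\pi$ in $\Ab$, and in particular one in
$\Ac$, is optimal if and only if $f_t(\pi_t)=f^*_t$ a.e., where $f$ is
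associated with $(J,Z,U)$.
\item[(iii)] If $\int_0^T(\lambda_t\beta_t/\sigma_t)^2dt<\infty$ a.s., for
instance if $\sigma$ is bounded away from zero, then $\Ac=\Ab$, and so
$\hat\pi\in\Ac$.
\end{enumerate}
\end{Theorem}

\noindent Appendix \ref{app:main} contains the proof.

\medskip
We also recover \cite[Theorem 4.2]{limque10}. Let $J^k(t)$ be the essential
supremum of $J^\pi_t$ over the strategies $\pi\in\Ac$ with $|\pi|\le k$.

\begin{Theorem}
Under the same assumptions, $J^k(t)\uparrow J_t$ a.s.\ as $k\to\infty$, for
each $t$.
\end{Theorem}

\begin{proof}
These sets of strategies increase to $\Bc$, so $J^k(t)\uparrow Y(t)=J_t$.
\end{proof}

Finally, the conclusion $\hat\pi\in\Ac$ of Theorem \ref{thm:main}(iii) is false
without some additional hypothesis.

\begin{Proposition}\label{prop:example}
There is a market satisfying Assumptions \ref{ass:coef}, \ref{ass:rep} and
\ref{ass:finite}, with $\gamma=1/2$, in which no strategy of $\Ac$ is optimal.
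\end{Proposition}

\noindent This market is constructed in Appendix \ref{app:example}.

\appendix
\bigskip
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $(J,Z,U)$ be the supersolution of Proposition \ref{prop:bounded}, so that
$K=A-\int_0^\cdot f^*_tdt$ is nondecreasing. Since $J\ge1$, \eqref{eq:jump}
allows us to replace $U$ by $U\vee(1-J_-)$. We may thus assume that $J_-\ge1$
and $J_-+U\ge1$ everywhere.

\medskip\noindent\emph{Step 1: the maximizer of the generator.}
On $I_t$ we have
\begin{equation}\label{eq:deriv}
\frac1\gamma f_t'(p)=\mu_tJ_{t^-}+\sigma_tZ_t-(1-\gamma)\sigma_t^2J_{t^-}\,p
+\lambda_t\beta_t(1+p\beta_t)^{\gamma-1}(J_{t^-}+U_t).
\end{equation}
Hence $f_t''\le-\gamma(1-\gamma)\sigma_t^2<0$, and $f'_t$ decreases from
$+\infty$ to $-\infty$ across $I_t$. So $f_t$ has a unique maximizer
$\hat\pi_t$ on $\bar I_t$, and it lies in $I_t$. The process $\hat\pi$ is
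predictable because $\hat\pi_t=\sup\{q\in\Q\cap I_t:f_t'(q)>0\}$. Taylor's
formula at $\hat\pi_t$ gives
\[
\tfrac12\gamma(1-\gamma)\sigma_t^2\hat\pi_t^2\le f_t(\hat\pi_t)-f_t(0)=f_t^*,
\]
and $\int_0^Tf_t^*dt\le A_T<\infty$. Moreover, $1+\hat\pi_\tau\beta_\tau>0$ on
$\{\tau\le T\}$ by \eqref{eq:comp}. Thus $\hat\pi\in\Ab$, and the wealth
$\hat X=X^{\hat\pi}$ and its left limits are strictly positive.

\medskip\noindent\emph{Step 2: the strategy $\hat\pi$ is optimal.}
Let $\delta=v-\E[\hat X_T^\gamma]\ge0$, and let $(\rho_n)$ localize the local
martingale $R^{\hat\pi}$. For a wealth process $X=X^\pi$ with $\pi\in\Ab$, put
\[
D_n(X)=\E\Big[X_{\rho_n}^\gamma J_{\rho_n}\one_{\rho_n<T}
+\int_0^{\rho_n}X_{t^-}^\gamma\,dK_t\Big].
\]
By Lemma \ref{lem:product}(ii) and optional stopping,
$\E[R^\pi_{\rho_n}]\le\E[J_0]=v$. Since $dA-f(\pi)dt\ge dK$ and $J_T=1$, this
gives
\begin{equation}\label{eq:key}
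\E\big[X_T^\gamma\one_{\rho_n=T}\big]+D_n(X)\le v .
\end{equation}
For $\pi=\hat\pi$, both inequalities just used are equalities, so
\eqref{eq:key} is an equality too. Hence $D_n(\hat X)\ge\delta$ for all $n$.

Now fix $\pi\in\Ab$ and $\varepsilon\in(0,1)$, and consider
\[
X=(1-\varepsilon)X^\pi+\varepsilon\hat X .
\]
This is the wealth of the strategy $(1-w)\pi+w\hat\pi$, where
$w=\varepsilon\hat X_-/X_-$, and this strategy is in $\Ab$ because $0<w\le1$.
Apply \eqref{eq:key} to $X$, using $X\ge(1-\varepsilon)X^\pi$ in the first term
and $X\ge\varepsilon\hat X$ in the second:
\[
(1-\varepsilon)^\gamma\,\E\big[(X^\pi_T)^\gamma\one_{\rho_n=T}\big]
+\varepsilon^\gamma\delta\le v .
\]
Let $n\to\infty$, then take the supremum over $\pi$. As
$(1-\varepsilon)^\gamma\ge1-\varepsilon$, we obtain
$(1-\varepsilon)v+\varepsilon^\gamma\delta\le v$, that is,
$\delta\le\varepsilon^{1-\gamma}v$. Letting $\varepsilon\to0$ gives $\delta=0$.

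\medskip\noindent\emph{Step 3: conclusion.}
If $\pi\in\Ab$ is optimal, the inequality
$\E[R^\pi_T]\le v=\E[(X_T^\pi)^\gamma]$ forces
\begin{equation}\label{eq:zero}
\int_0^T(X^\pi_{t^-})^\gamma\Big(dK_t+\big(f^*_t-f_t(\pi_t)\big)dt\Big)=0
\quad\text{a.s.}
\end{equation}
Taking $\pi=\hat\pi$ yields $K=0$, so $(J,Z,U)$ solves \eqref{eq:bsde}. If
$(\bar J,\bar Z,\bar U)$ is any solution, Lemma \ref{lem:product}(ii) gives
$J^\pi_t\le\bar J_t$ for all $\pi\in\Ac$. Hence $J_t\le\bar J_t$ a.s.\ for each
$t$, and then for all $t$ simultaneously by right-continuity. This proves (i).

Let $\pi\in\Ab$ be optimal. Since $X^\pi_{t^-}>0$ for $t\le\tau\wedge T$,
\eqref{eq:zero} and Step 1 show that $\pi=\hat\pi$ a.e.\ on $[0,\tau\wedge T]$.
By \eqref{eq:comp}, $\pi_\tau=\hat\pi_\tau$ on $\{\tau\le T\}$. So $X^\pi_->0$
on all of $[0,T]$, and \eqref{eq:zero} gives $\pi=\hat\pi$ a.e. Conversely, a
strategy equal to $\hat\pi$ a.e.\ has wealth $\hat X$, by \eqref{eq:comp} and
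\eqref{eq:wealth}, and is therefore optimal. By Step 1, $\pi=\hat\pi$ a.e.\ is
equivalent to $f(\pi)=f^*$ a.e. This proves (ii).

Finally, (iii) follows from
$2\lambda|\pi\beta|\le\pi^2\sigma^2+(\lambda\beta/\sigma)^2$. \qed

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

Take $T=1$ and $\gamma=1/2$. Let $\tau$ be a standard exponential variable
independent of $W$, and let $\F$ be the augmented filtration of $(W,N)$, so
that $\lambda_t=\one_{t\le\tau}$. Let $\mu=0$, $\beta=1$, $\sigma_0=1$ and
$\sigma_t=t$ for $t>0$. Assumptions \ref{ass:coef} and \ref{ass:rep} hold.

We first check that the value is finite. For $t>0$ and $p\in\bar I_t$,
\[
\lambda_t\big(\sqrt{1+p}-1\big)-\frac{t^2p^2}8
\le\sqrt{|p|}-\frac{t^2p^2}8\le2t^{-2/3},
\]
because the middle expression is negative when $\sqrt{|p|}>2t^{-2/3}$. The
function $y_t=\exp(6-6t^{1/3})$ satisfies $-dy_t=2t^{-2/3}y_tdt$ and $y_1=1$,
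so $(y,0,0)$ is a supersolution. Lemma \ref{lem:product}(ii) gives $v\le e^6$,
and Theorem \ref{thm:main} applies.

By \eqref{eq:deriv}, for $0<t\le\tau\wedge1$ the equation $f_t'(\hat\pi_t)=0$
reads
\[
\frac{J_{t^-}+U_t}{\sqrt{1+\hat\pi_t}}=tH_t,\qquad\text{where }
H_t=\tfrac12\sigma_t\hat\pi_tJ_{t^-}-Z_t .
\]
The paths of $H$ are square integrable. Since $J_-+U\ge1$,
\[
\frac2t\le2H_t\sqrt{1+\hat\pi_t}\le H_t^2+1+|\hat\pi_t| .
\]
Integrating over $(0,\tau\wedge1]$ gives
$\int_0^1\lambda_t|\hat\pi_t\beta_t|dt=\infty$ a.s. Every optimal strategy
equals $\hat\pi$ a.e., so none belongs to $\Ac$. \qed

\end{document}
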